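# Finding the Best Treewidth-Friendly Move in a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network of bounded treewidth can be grown from a Chow-Liu tree by adding sets of arcs that raise the width of a maintained triangulation by at most one. Such treewidth-friendly moves have so far been chosen among chains. In this work we ask how well the best of *all* friendly moves can be approximated in polynomial time, and show that the answer is $n^{\Theta(1/\log\log n)}$ for $n$ variables. When the triangulation is a $k$-tree, we give a deterministic algorithm with ratio $k^8n^{O(1/\log\log n)}$ that is polynomial in both $n$ and $k$. The best chain, in contrast, can lose a factor linear in $n$. Unless NP has subexponential-time algorithms, our exponent is optimal up to a constant, even for the first move from a Chow-Liu tree under the likelihood score. The algorithm also determines the approximability of the maximum compatible tree problem for two rooted trees.

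**Keywords:** Bayesian networks, structure learning, bounded treewidth, approximation algorithms, maximum compatible tree

## 1. Introduction

The cost of exact inference in a Bayesian network grows exponentially with its treewidth. A learner that must produce a tractable model therefore has only a few units of treewidth to spend, and would like to gain as much as possible from each.

The first unit can be spent optimally by the spanning tree method of Chow and Liu (1968). For larger bounds, Karger and Srebro (2001) give an approximation in time exponential in the bound, and Bach and Jordan (2002) grow the model greedily. Elidan and Gould (2008) proposed to spend the budget one unit at a time. They maintain a triangulation and repeatedly add a *treewidth-friendly* set of arcs, one that raises its width by at most one. Their move is the best chain, along a node ordering, whose arcs affect essentially separate parts of the triangulation.

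Chains are only a small subfamily of the friendly sets, and Elidan and Gould suggest looking for richer ones. This leads to a question that seems not to have been studied: *if every friendly set is allowed, how close to the best one can an efficient algorithm get?*

We show that the best ratio is $n^{\Theta(1/\log\log n)}$ for every fixed width, and that the upper bound persists for every width that is polylogarithmic in $n$. Our main contribution is the algorithm. The lower bound adapts a construction from phylogenetics.

The connection to phylogenetics also gives a new result there. The core of our problem is a weighted form of the maximum compatible tree problem for two rooted trees. Guillemot et al. (2009) showed that this problem has no $2^{\log^{1-\varepsilon}n}$ approximation unless NP has quasi-polynomial algorithms. The best ratio we know of in the literature is the $n/\log n$ that they record. We close this gap.

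Section 2 gives background and Section 3 states the results. Section 4 solves the problem on two trees, and Section 5 reduces friendly moves to it. Section 6 proves the lower bound, and Section 7 discusses related work and limitations.

## 2. Background

In this section we define friendly moves and the two-tree problem. Logarithms are to base two, and $S-z+y$ abbreviates $(S\setminus\{z\})\cup\{y\}$.

### 2.1 Networks and Friendly Moves

Let $G$ be a directed acyclic graph on $n$ vertices, and let $K_t$ consist of $t$ and its parents. The *moralized graph* of $G$ makes every $K_t$ a clique. A *$k$-tree* is built from a $k$-clique by repeatedly adding a vertex $x$ adjacent to an existing $k$-clique $N(x)$. Every triangulation of width $k$ can be completed to a $k$-tree.

**Definition 2.1:** We are given $G$, a $k$-tree $H$ on the same $n>k$ vertices that contains the moralized graph, and a set of *candidate* arcs consistent with one topological ordering of $G$. Each candidate $e=(s\to t)$, with *tail* $s$ and *head* $t$, has a gain $w(e)\ge0$. A *move* is a set $F$ of candidates with distinct heads. The graph $H+F$ is obtained by joining $s$ to all of $K_t$ for every $(s\to t)\in F$. The move is *friendly* if $H+F$ has treewidth at most $k+1$. ∎

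As in a chain, each node receives at most one new parent. The improvement in any decomposable score is therefore a sum $w(F)$ of single-arc gains. Subsets of friendly moves are friendly.

Treewidth does not increase under taking minors or gluing graphs along cliques. We also use the following standard properties of $k$-trees (see Rose, 1974), which follow by induction on the construction.

- **(K1)** The construction can start from any $k$-clique $S$. The first vertex $y_C$ of a component $C$ of $H-S$ is adjacent to all of $S$. Every component of $C-y_C$ has neighborhood $S-z+y_C$ for some $z\in S$. Together with any set of components, $S$ induces a $k$-tree.
- **(K2)** Every vertex set that disconnects a $k$-tree contains a $k$-clique.
- **(K3)** The $k$-cliques and $(k+1)$-cliques, joined by inclusion, form a tree-decomposition.
- **(K4)** The common neighbors of a $(k-1)$-clique $Z$ induce a tree $L$. Every component $D$ of $H-Z-L$ has neighborhood $\partial D=Z-z'+x+y$ for some $z'\in Z$ and some edge $xy$ of $L$.

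### 2.2 Compatibility of Two Trees

Let $A$ and $B$ be rooted trees, and let $E$ be a set of *elements*, each with one end in each tree. For $F\subseteq E$, the *cluster* $F_x$ of a node $x$ consists of the elements of $F$ with an end at or below $x$. For a set $X$ of nodes, $F_X$ is the union of their clusters.

**Definition 2.2:** $F$ is *laminar* if $F_a$ and $F_b$ are nested or disjoint for all $a\in A$ and $b\in B$. Its *display graph* consists of $A$, $B$, an edge between the roots, and an edge for each element of $F$. ∎

The next lemma is a rooted form of a known fact (Bryant and Lagergren, 2006; Grigoriev et al., 2015).

**Lemma 2.3:** *If $F$ is laminar, its display graph has treewidth at most two. Otherwise the display graph has a $K_4$ minor.*

**Proof:** If $F_a$ and $F_b$ are neither nested nor disjoint, then the subtree of $a$, the rest of $A$, the subtree of $b$ and the rest of $B$ are pairwise adjacent.

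For laminar $F$, use induction on the number of nodes. Among the children of the roots $r_A,r_B$, choose one with an inclusion-maximal cluster, say $a\in A$. The children of $r_B$ whose clusters meet $F_a$ have their clusters inside $F_a$. Their subtrees with $r_B$, paired with the subtree of $a$, form a smaller instance. Deleting all these subtrees leaves another. Glue the two display graphs to the triangle $r_Aar_B$ along $ar_B$ and $r_Ar_B$. ∎

**Definition 2.4:** In the *two-tree problem*, all ends are leaves, and each element has a label and a nonnegative weight. A set is *compatible* if it is laminar and any two of its elements that share a leaf have the same label. The goal is a compatible set of maximum weight. ∎

With unit weights and no shared leaves, this is the maximum compatible tree problem for two rooted trees.

## 3. Approximating the Best Friendly Move: Overview

We first note how much a chain can lose.

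**Example 3.1:** Let $G$ be the path $v_1\to\dots\to v_n$ with $n$ even, and let $H$ be its skeleton. Give unit gain to $v_i\to v_{n+1-i}$ for each $i<n/2$. These arcs and their moralizing edges are non-crossing chords, so together they form a friendly move of gain $n/2-1$. They are nested in the unique topological ordering, so a chain contains at most one of them. ∎

Our results are the following.

**Theorem 3.2:** *A deterministic algorithm, polynomial in both $n$ and $k$, finds a friendly move whose gain is within a factor $k^8n^{O(1/\log\log n)}$ of the maximum.*

**Theorem 3.3:** *The two-tree problem with $m$ nodes and elements has a deterministic polynomial-time approximation with ratio $m^{O(1/\log\log m)}$.*

**Theorem 3.4:** *Unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$, there is a $c>0$ such that no polynomial-time algorithm achieves ratio $n^{c/\log\log n}$ for any of the following:*

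1. *the maximum compatible tree of two rooted trees;*
2. *the best friendly move, for any fixed $k\ge1$;*
3. *the best friendly move from the Chow-Liu tree of a binary data set, where the gains are in log-likelihood and all arcs consistent with a given ordering are candidates.*

The algorithm for two trees cuts each tree into pieces, so that a root-to-leaf path meets only $O(\log m/\log\log m)$ of them. Dynamic programming handles the branching inside a piece. The many subtrees that hang from a piece are allocated by a recursive auction. Only a constant factor is lost each time a piece is left.

For friendly moves, we first restrict to arcs that cross one separator. We then show that only few independent edges can bypass two separators that differ in at least two vertices. The essential choices are thus confined to the tree $L$ of (K4), whose two sides give a two-tree problem.

## 4. The Two-Tree Problem

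In this section we prove Theorem 3.3. Assume $m\ge4$, and put $d=\lceil\sqrt{\log m}\,\rceil$ and $\ell=\lfloor\log_d m\rfloor+1$.

### 4.1 Cutting the Trees into Pieces

Call an instance *layered* if the internal nodes of each tree are partitioned into subtrees, called *pieces*, with three properties:

- Every root-to-leaf path meets at most $\ell$ pieces.
- Every node has at most $d$ children in its own piece.
- Every piece is a vertical path or is *small*, meaning that it has at most $d2^d$ nodes.

**Lemma 4.1:** *In polynomial time, the elements can be partitioned into at most $(2^\ell d^d)^2$ classes, each equivalent to a layered instance.*

**Proof:** Let $|x|$ be the number of nodes in the subtree of $x$, and call $\lfloor\log_d|x|\rfloor$ its level. Take as pieces the maximal connected sets of internal nodes of equal level. A piece has at most $d$ pairwise incomparable nodes. In particular it has at most $d$ bottom nodes, which we number.

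The path from the root to an element's leaf exits each piece it meets by a step from some node $u$ to a child $a$. Call the step *steep* if $|a|<|u|/2^d$. A path has at most $(\log m)/d\le d$ steep steps. Record the levels at which they occur and, for each, the number of the first bottom node at or below $u$. There are at most $2^\ell d^d$ possible records. Classify the elements by their records in both trees.

Within a class, delete nodes with empty clusters and suppress nodes with one child. This does not affect compatibility. A piece at a steep level becomes a vertical path. A piece at any other level $j$ is exited only to nodes $a$ with $|a|\ge d^j/2^d$, and there are fewer than $d2^d$ of these. Every remaining node of the piece branches, so the piece is small. ∎

Fix a layered instance. If a root is a leaf we simply try every label, so assume both roots are internal.

A child is *heavy* if it lies in its parent's piece, and *light* otherwise. Let $\Lambda(v)$ be the set of light children of $v$. Let $h(x)\le\ell$ be the largest number of light nodes on a downward path from $x$, not counting $x$. A *bundle at $u$* is a set of children of $u$ that contains all or none of $\Lambda(u)$.

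All statements and procedures in this section have mirror images with $A$ and $B$ exchanged.

**Observation 4.2: (Gluing).** *Let $Y_1,\dots,Y_r$ be disjoint sets of children of $v\in B$. Let $X_1,\dots,X_r$ each be a set of siblings in $A$, with pairwise disjoint sets of leaves below them. If each $O_j\subseteq E_{X_j}\cap E_{Y_j}$ is compatible, then so is their union.*

**Proof:** The cluster of a node of $B$ is everything or lies in one $O_j$. The cluster of $a\in A$ lies in $O_j$ if $a$ is at or below a member of $X_j$, and otherwise contains or avoids $O_j$. Elements that share a leaf lie in the same $O_j$. ∎

We call the triples $(X_j,Y_j,O_j)$ *lots*.

### 4.2 The Algorithm

We use three mutually recursive procedures. *Prices* are values $p(b)\in[0,\infty]$ for $b\in\Lambda(v)$. For a set $F$ of elements, $p(F)$ is the total price of those $b$ with $F_b\neq\emptyset$.

**Algorithm 1: Demand$(a,v,p)$**, for a light node $a\in A$ and an internal node $v\in B$.

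1. If $a$ is a leaf, return a compatible $O\subseteq E_a\cap E_{\Lambda(v)}$ that maximizes $w(O)-p(O)$. To find it, try every label and keep the profitable children of $v$.
2. Otherwise return Auction$(a,v,R,p)$, where $R$ consists of all leaves of $A$.

**Algorithm 2: Auction$(u,v,R,p)$**, for internal nodes $u\in A$ and $v\in B$. A node of $A$ is *available* if all leaves at or below it belong to $R$.

1. Set $O=\emptyset$. At all times, let $q(b)=2w(O_b)+2p(b)$ for $b\in\Lambda(v)$. For $a\in A$, let $q(a)=2w(O_a)$ if $a$ is available, and $q(a)=\infty$ otherwise.
2. Visit from the bottom up the nodes $u'$ of the piece of $u$ that are at or below $u$. At $u'$, generate the following *offers* $O'$ one at a time, applying Step 3 after each:
   - (i) Demand$(a,v,q)$ for each $a\in\Lambda(u')$;
   - (ii) Demand$(b,u',q)$ for each $b\in\Lambda(v)$;
   - (iii) Table$(X,b)$ for each $b\in\Lambda(v)$ and each set $X$ of heavy children of $u'$.
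3. Let $X'$ and $Y'$ be the sets of children of $u'$ and of $v$ that have nonempty clusters in $O'$. The *surplus* of the offer is $w(O')-q(X')-q(Y')$. If it is positive, *accept* the offer by replacing $O$ with $(O\setminus(O_{X'}\cup O_{Y'}))\cup O'$.
4. After the last offer, return $O$.

**Algorithm 3: Table$(X,Y)$**, for bundles $X$ at $u\in A$ and $Y$ at $v\in B$. Results are stored and reused.

1. A *plan* gives each heavy $b\in Y$ a possibly empty bundle $X_b$, at a node of the piece of $u$ at or below $u$. The leaf sets of these bundles must be disjoint subsets of the leaf set of $X$. Let $R$ consist of the remaining leaves of $X$.
2. The plan is *admissible* if the piece of $u$ is small or at most one $X_b$ is nonempty.
3. Its *outcome* is the union of the sets Table$(X_b,b)$ and, if $Y$ has light members, Auction$(u,v,R,0)$.
4. Return the heaviest outcome over all admissible plans and all admissible mirror-image plans.

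Here Table$(X,b)$ means Table$(X,Y)$ with $Y$ the set of all children of $b$. If $b$ is a leaf, it means the heaviest set of equally labeled elements of $E_X\cap E_b$.

**Lemma 4.3:** *The procedures return compatible sets and run in polynomial time.*

**Proof:** Every call is at a pair of nodes of larger total depth than its caller's, except for the direct calls to Auction. So the recursion terminates.

During an auction, $O$ is a union of lots as in Observation 4.2, and their nodes in $A$ are available. Indeed, when an offer is accepted, the bottom-up order ensures that no node of an earlier lot is strictly above a member of $X'$. We remove from earlier lots the nodes at or below $X'$, the nodes of $Y'$, and the discarded elements. We then add the lot $(X',Y',O')$. The outcome of a plan adds the lots $(X_b,\{b\},\mathrm{Table}(X_b,b))$. Compatibility follows by gluing.

There are at most $(m2^{d+1})^2$ table entries. The number of admissible plans for an entry is $O(dm2^d)+(d2^{2d+1})^d=m^{O(1)}$. An auction makes $O(m^22^d)$ offers.

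It remains to count the nested Demand calls started by one auction. Suppose Demand$(x,y,\cdot)$ is called from another Demand. For an offer of type (i), the caller's nodes are the top of the piece of the parent of $x$, and $y$. For type (ii), they are the top of the piece of $y$, and the parent of $x$. A sequence of nested calls is thus determined by its last pair of nodes and its sequence of types. Each call decreases $h(x)+h(y)$, so there are at most $m^22^{2\ell+1}$ calls. ∎

### 4.3 The Approximation Guarantee

Let $\gamma_i=160^{-i}$. We prove two statements by induction on $i$.

- **(D$_i$)** If $h(a)+h(v)\le i$, the output $O$ of Demand$(a,v,p)$ satisfies $w(O)-p(O)\ge\gamma_iw(F)-p(F)$ for every compatible $F\subseteq E_a\cap E_{\Lambda(v)}$.
- **(T$_i$)** If $X,Y$ are bundles at $u,v$ and $h(u)+h(v)\le i$, then $w(\mathrm{Table}(X,Y))\ge\gamma_iw(F)$ for every compatible $F\subseteq E_X\cap E_Y$.

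Both are vacuous for $i=0$, and all calls at leaves are solved exactly. Assume both statements for $i-1$, put $\gamma=\gamma_{i-1}$, and let $h(u)+h(v)\le i$. Let $P$ be the part of the piece of $u$ at or below $u$.

**Lemma 4.4: (Auction).** *Let $F^*\subseteq E_u$ be compatible and let $F=F^*_{\Lambda(v)}$. Call a child $a$ of a node of $P$ pure if $\emptyset\ne F^*_a\subseteq F$. Suppose that pure nodes are available, and that every light child $a$ of a node of $P$ with $F_a\neq\emptyset$ is pure. Then the output of Auction$(u,v,R,p)$ satisfies*
$$w(O)-p(O)\ge\tfrac{\gamma}{20}\,w(F)-p(F).$$

**Proof:** We may assume $p(F)<\infty$. We first divide $F$ into groups that correspond to offers.

Suppose that $a$ is a light child of a node of $P$, and that $F^*_a$ contains a nonempty $F_b$ with $b\in\Lambda(v)$. Then $a$ is pure, and by laminarity $F^*_a$ is a union of such clusters. Make it a group of type (i).

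For every remaining nonempty $F_b$, let $u'$ be the lowest node of $A$ whose cluster contains it. Then $u'\in P$. By laminarity, $F_b$ is a union of clusters of pure children of $u'$. Keep the part under light children, as a group of type (ii), or the part under heavy children, as a group of type (iii), whichever weighs more.

The groups $F^j$ have total weight at least $w(F)/2$, and they correspond to distinct offers. Let $X_j$ and $Y_j$ be the children of the relevant $u'$ and of $v$ that $F^j$ uses. The $Y_j$ are disjoint. The nodes of all the $X_j$ are pure and have disjoint clusters, so they are available and pairwise incomparable. By induction, the surplus of the offer corresponding to $F^j$ satisfies
$$\sigma_j\ge\gamma w(F^j)-q(X_j)-q(Y_j),$$
where $q$ is taken at the time of that offer.

Let $W$ be the total weight of all accepted offers, so that $\sum_j\sigma_j\le W$. At any time, $w(O_x)$ is at most the total weight ever accepted at or below $x$. Incomparability therefore gives
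$$\sum_j\big(q(X_j)+q(Y_j)\big)\le4W+2p(F).$$
Hence $5W\ge\gamma w(F)/2-2p(F)$.

An accepted offer weighs more than twice the sum of $p(Y')$ and the weight it discards. So $w(O)-p(O)\ge W/2$, and the claim follows. ∎

Taking $F^*=F$ proves (D$_i$).

**Lemma 4.5:** *Statement (T$_i$) holds.*

**Proof:** Let $\mu(e)$ and $\nu(e)$ be the last nodes of the pieces of $u$ and $v$ on the paths to the ends of $e$. Call a compatible set *regular* if

- (a) elements with equal $\mu$ have equal $\nu$, and
- (b) the piece of $u$ is small, or the nodes $\nu(e)$ lie on one vertical path.

Subsets of regular sets are regular.

*Regular sets.* We show that $w(\mathrm{Table}(X,Y))\ge\gamma w(F)/20$ for regular $F$, by induction on $v$ from the bottom of its piece.

For heavy $b\in Y$ with $F_b\ne\emptyset$, let $u_b$ be the lowest node of $P$ whose cluster contains $F_b$. Let $X_b$ consist of the heavy children of $u_b$ whose clusters meet $F_b$, together with $\Lambda(u_b)$ if $\mu(e)=u_b$ for some $e\in F_b$. Laminarity and (a) give $F_{X_b}=F_b$. Other heavy members of $Y$ receive the empty bundle.

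Think of the light children of each node of $P$ as merged into one node. The members of all the $X_b$ then have nonempty, pairwise disjoint clusters. So they are pairwise incomparable and lie at or below members of $X$. They form a plan, which is admissible by (b).

We apply Lemma 4.4 with $F$ in the role of $F^*$. By (a), a merged node whose cluster meets $F_{\Lambda(v)}$ has its whole cluster in $F_{\Lambda(v)}$. This gives the second hypothesis. Pure nodes, merged where they are light, have nonempty clusters disjoint from every $F_{X_b}$. They are therefore incomparable with the members of the $X_b$, and they lie at or below members of $X$. This gives the first hypothesis.

The auction thus earns at least $\gamma w(F_{\Lambda(v)})/20$. By induction, each Table$(X_b,b)$ earns at least $\gamma w(F_b)/20$. Summing proves the claim.

*General sets.* It remains to find, in any compatible $F$, a subset of weight at least $w(F)/8$ that is regular or mirror-image regular.

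The simple graph with edges $\mu(e)\nu(e)$ is a minor of the display graph. It has treewidth at most two, so it has an orientation with out-degrees at most two. Classify each edge by the tree containing its source, and by whether it is the first or second edge out of that source. Keep the heaviest of the four classes and call it $F$. By symmetry we may assume that it satisfies (a).

If the piece of $u$ is small, we are done. Otherwise it is a path. Split $F$ according to whether $\nu(e)$ is joined to one node of $P$ or to several. The first part is mirror-image regular.

For the second part, suppose that $y$ is joined to $x$ and to a lower node $x'$. Then $F_y$ meets $F_{x'}$ without being contained in it, so $F_y\supseteq F_{x'}$. In particular, $F_y$ contains the elements with the lowest $\mu$. All such nodes $y$ therefore lie on one vertical path, and the second part is regular. ∎

**Proof of Theorem 3.3:** For each class of Lemma 4.1, compute Table on the full sets of children of the two roots. Return the best result. The ratio is at most $(2^\ell d^d)^2\,160^{2\ell}=m^{O(1/\log\log m)}$. ∎

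## 5. From Friendly Moves to Two Trees

We now prove Theorem 3.2. We reduce to one separator, define two-tree instances whose solutions are friendly, and show that one of them captures enough of the optimum.

### 5.1 Crossing a Single Separator

In the *one-separator problem* we are given a $k$-clique $S$ and a division of the components of $H-S$ into *left* and *right*. Every candidate $s\to t$ has $s$ on the left, and $K_t\setminus S$ nonempty and on the right.

**Lemma 5.1:** *A $\rho$-approximation for the one-separator problem gives an $O(\rho k\log^2n)$-approximation for the best friendly move.*

**Proof:** Candidates that add no edge to $H$ form one class, which is solved by taking the best arc for each head.

For any other candidate, the bags of (K3) that contain $s$ and those that contain $K_t$ form disjoint subtrees. The path between these subtrees begins and ends with a $(k+1)$-clique. For every $k$-clique $S$ on it, $s$ and the nonempty set $K_t\setminus S$ lie in different components of $H-S$.

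Decompose the tree of bags by recursively deleting centroids. There are $O(\log n)$ depths, and the subtrees present at one depth are disjoint *regions*. Assign each candidate to the first centroid on its path. The whole path lies in the region of that centroid. Also assign it a $k$-clique on the path, either the centroid or one of the centroid's $k+1$ subsets of size $k$. This gives $O(k\log n)$ classes. Within a class, the candidates of a region share one separator $S$.

Number the components of $H-S$ in binary, and try both left-right divisions for every bit. This approximates the best move of a region within $\rho'=O(\rho\log n)$.

Within a class, the edges added for a region lie in the union of its bags. These unions are glued to the rest of the graph along cliques of $H$. So friendly moves for different regions together give treewidth at most $k+1$.

To keep heads distinct, process the regions in turn with gains $\max(0,w(e)-g_t)$, where $g_t$ is the gain of the arc currently chosen for head $t$. A returned arc of positive reduced gain replaces the current one. Let $W$ be the final gain and $W^*$ the optimum of the class. The $g_t$ only increase and finally sum to $W$, so $W\ge(W^*-W)/\rho'$. Return the best result over all classes. ∎

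### 5.2 Star and Ladder Instances

Fix a one-separator problem, and a construction of $H$ starting from $S$. The *anchors* of $s\to t$ are $s$ and the last vertex $t'$ of $K_t$ in the construction. Since $t\in N(t')+t'$, at most $k+1$ arcs of a move have the same head anchor.

Choose $z\in S$, let $Z=S-z$, and root the tree $L$ of (K4) at $z$. Write $y^-$ for the parent of $y$ in $L$, so that $N(y)=Z+y^-$. Let $A$ and $B$ be the left and right parts of $L$, each with its own copy of the root.

Call the components of $H-Z-L$ *wings*. A wing with neighborhood $Z-z'+y^-+y$ *misses* $z'$, and its vertices have *position* $y$. A vertex of $L-z$ is its own position. The vertices with positions at or below $y$ form a component $D(y)$ of $H-(Z+y^-)$. The positions of an arc are those of its anchors.

We distinguish two kinds of ends.

- A tail is *thin* if $s\in L$. A head is *thin* if $t'\in L$ and $K_t\subseteq Z+t'$. All other ends are *thick*. A thick head thus has $t'$ in a wing, or has both $t'$ and $(t')^-$ in $K_t$.
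- A thin end at position $y$ has one *foot*, $y$. A thick end has two feet, $y$ and $y^-$.
- An arc with a thick tail is *plain* if its head is thin and $K_t$ omits the vertex missed by the wing of $s$.

By heavy-path decomposition (Sleator and Tarjan, 1983), partition $L-z$ into vertical paths, called *spines*. Each spine has a rank between $0$ and $\log n$, and vertices of distinct spines of equal rank are incomparable.

A *profile* specifies $z$ and, for each side, a rank and either "thin" or "thick". To *cut* a side is to delete everything strictly below the tops of its spines of the specified rank. For the candidates that fit a profile we form the following instances.

**The star instance.** Each arc is an element, weighted by its gain and labeled by its tail. A thick side is cut, and the arc ends at the top of its spine. On a thin side the arc ends at a new leaf under its position. We use one new leaf per arc on the tail side, and one per head on the head side.

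**The ladder instance** is formed only when exactly one side is thick. A *rung* is the set of all arcs with a given tail and given positions, restricted to plain arcs if tails are thick. A *ladder* is a sequence of nonempty rungs between two spines such that, from each rung to the next,

- the thick position strictly descends, and
- the thin position strictly descends or the tail stays the same.

In the latter case tails are thin, and the thin position is unchanged. A heaviest ladder is a longest path in an acyclic graph of rungs. Now cut both sides. For each pair of spines, create an element between their tops, with a label of its own and the weight of their heaviest ladder.

**Lemma 5.2:** *A compatible set in either instance gives a friendly move of the same gain.*

**Proof:** *Star instance.* Arcs with equal heads share a leaf, hence a tail, so heads are distinct.

In the display graph, contract the root edge and contract the new leaves into their parents. If tails are thick, rename each used top on that side as its unique tail, and delete the unused tops. If heads are thick, contract each top on that side into its parent. Add the clique $Z$ and join it to everything. By Lemma 2.3, the resulting graph has treewidth at most $k+1$.

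For a used top $x$ on a thick side, with tail $s$, the set $Z+x^-+s$ is a clique of this graph. Along it, glue the $k$-tree induced by $D(x)\cup(Z+x^-)$, with $s$ made adjacent to all its vertices. This part also has treewidth at most $k+1$. The rest of $H$ attaches along $k$-cliques, and the result contains $H+F$.

*Ladder instance.* The chosen ladders share no spine. Within a ladder, arcs with equal head positions lie in one rung. So heads are distinct.

Join the thin position of every rung to both feet of its thick end. The edges from one ladder can be listed so that both ends descend weakly. The clusters of nodes on its two spines are then final segments of this list. Every other nonempty cluster is a union of whole ladders, as in the compatible set. The new edges are therefore laminar, and adding them to the graph induced by $Z\cup L$ gives treewidth at most $k+1$.

Consider a rung with tail $s$ and thin position $c$, and a wing $D$ containing one of its anchors. The set $\partial D+c$ is now a clique. If heads are thick, then $s=c$. If tails are thick, add $s$ adjacent to $\partial D+c$; this set contains $K_t$ because the arcs are plain. In both cases, glue along $\partial D+s$ the $k$-tree induced by $D\cup\partial D$, with $s$ made adjacent to all its vertices. Each wing is used by at most one rung. Attaching the unused wings gives a graph of treewidth at most $k+1$ that contains $H+F$. ∎

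### 5.3 Pruning a Friendly Move

The following lemma limits how much can happen inside the wings.

**Lemma 5.3: (Distant Cliques).** *Let $S_1,S_2$ be $k$-cliques of $H$ with $|S_1\cap S_2|\le k-2$. Let $U_i$ be the union of the components of $H-S_i$ that avoid the other clique. If $F$ is friendly, every matching of $H+F$ between $U_1$ and $U_2$ has at most $k+2$ edges.*

**Proof:** Let $H_i$ be the $k$-tree induced by $S_i\cup U_i$. A component in $U_1$ has a neighbor in $S_1\setminus S_2$, so it is disjoint from $U_2$. Thus $H_1$ and $H_2$ share only $S_1\cap S_2$, and no set of $k+1$ vertices contains a $k$-clique of each.

Take a tree-decomposition of $H+F$ of width at most $k+1$ in which no bag contains another. The intersection $X$ of two adjacent bags has at most $k+1$ vertices. By (K2), one of the graphs $H_i-X$ is connected. All matching edges that avoid $X$ therefore lie on one side of that tree edge.

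Orient every tree edge toward that side, arbitrarily if no matching edge avoids $X$. A bag with no outgoing edge meets every matching edge. ∎

**Lemma 5.4:** *Every friendly move of the one-separator problem has a subset $F$, with an $\Omega(1/(k^7\log^2n))$ fraction of its gain, such that the following hold for some $z$ and some choice of one side as central.*

- **(F1)** *All arcs at a non-central component of $H-S$ lead to the same central component.*
- **(F2)** *Every anchor in a central component $C$ is $y_C$, or lies in a component of $C-y_C$ with neighborhood $Z+y_C$.*
- **(F3)** *Arcs that share a position have the same tail.*
- **(F4)** *All arcs fit one profile.*

**Proof:** The arcs define a simple bipartite graph on the components of $H-S$. It is a forest, since a cycle together with $S$ would give a complete minor on $k+3$ vertices. Root each of its trees and divide the edges by the side of their upper end. The heavier part satisfies (F1). By (K1), choosing the best $z$ gives (F2) at the cost of a factor $k$.

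We next show that the arcs at a position $y$ have $O(k^3)$ distinct tails. Those anchored at $y$ itself have at most $k+1$ tails. The wings at $y$ have at most $k-1$ distinct neighborhoods. Fix one, $S_1$, and consider the arcs anchored in wings with this neighborhood.

- If $y$ is central and there are such arcs, then (F2) gives $y^-\ne z$. Take $S_2=S$.
- Otherwise the arcs all lead to one central component $C$. Set aside those anchored at $y_C$, which have at most $k+1$ tails. Take $S_2=Z+y_C$.

In both cases $|S_1\cap S_2|=k-2$, and each remaining arc gives an edge $st'$ between $U_1$ and $U_2$. Choose one arc per tail. Each head anchor occurs at most $k+1$ times, so Lemma 5.3 bounds the number of tails by $(k+1)(k+2)$.

Now keep the best tail at each left position, and then the best tail at each right position. This gives (F3) at the cost of $O(k^6)$. Choosing the best ranks and kinds of ends gives (F4) at the cost of $O(\log^2n)$. ∎

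### 5.4 Recovering the Pruned Move

**Lemma 5.5:** *If a friendly move $F$ satisfies (F1)–(F4), then the star or ladder instance of its profile has a compatible set of weight at least $w(F)/3$.*

**Proof:** We divide $F$ into three parts. Clusters refer to the positions of arcs.

The first part consists of the arcs whose central position is some $y_C$. By (F3), those belonging to one $C$ have a single tail. Each central non-root cluster consists of all the arcs of one $C$ or is empty. By (F1), each non-central non-root cluster involves only one $C$. So this part is compatible in the star instance. Remove it from $F$.

For each central $C$, consider two disjoint trees. One is $L\cap C$, rooted at $y_C$. The other is rooted at $z$ and contains the vertices of $L$ in the components whose arcs lead to $C$. The two roots are adjacent. For every remaining arc belonging to $C$, the feet of each end lie in the tree on that end's side.

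*A graph without a $K_4$ minor.* Call a thick tail *slim* if its arcs are all plain and have the same head position. In $H+F$, contract each wing containing an anchor into the unique tail for that position, and delete the other wings. Every tail is now adjacent to the feet of the heads of its arcs. A thick tail is also adjacent to its own feet and to $Z-z'$, where $z'$ is the vertex its wing misses.

Triangulate this minor with cliques of size at most $k+2$. A thick tail $s$ that is not slim was either already adjacent to $z'$, or has two head feet among its neighbors. In the second case, $s$ and $z'$ have at least $(k-2)+4$ common neighbors. The common neighbors of two nonadjacent vertices of a chordal graph form a clique, which together with $s$ would be too large. So $s$ is adjacent to $z'$ in either case.

Contract each slim tail into its head position. Every vertex outside $Z$ is now adjacent to all of $Z$. Deleting $Z$ therefore leaves a graph $\Gamma$ with no $K_4$ minor.

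Contracting the remaining thick tails into their own positions exhibits the display graph for each $C$ as a minor of $\Gamma$. By Lemma 2.3, and since arcs of different $C$ share no non-root cluster, $F$ is laminar.

*Arcs above other arcs.* Suppose $e$ has a thick end at $y$. Suppose also that $e'$ has a different tail and, on the same side, a position strictly below $y$. We claim:

> (∗) The tail of $e$ is thin or slim. The other end of $e$ is thin, and its position $c$ is strictly above the corresponding position $c'$ of $e'$.

The two arcs belong to the same $C$. If the tail of $e'$ is a vertex of $\Gamma$ outside $L$, contract it into its position. If the tail $s$ of $e$ were thick and not slim, then $\{s\}$, the subtree of $y$, the rest of its tree, and the other tree would form a $K_4$ minor. So $s$ is thin or slim, and in both cases the other end of $e$ is thin.

Now $\Gamma$ contains the edges $cy$ and $cy^-$. By Lemma 2.3, these two edges and the edge given by $e'$ form a laminar set. The clusters of $c$ and $y$ share $cy$, and only the former contains $cy^-$. Hence $c'$ is at or below $c$. By (F3) we have $c'\ne c$, which proves (∗).

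*The other two parts.* Call $e$ *inner* if such an $e'$ exists, and *last* otherwise. The last arcs of any spine on a thick side have a single tail. Since $F$ is laminar, the last arcs are compatible in the star instance.

If there are inner arcs, then by (∗) exactly one side is thick. By (F3) and (∗), inner arcs with the same thick position lie in one rung. By (∗) again, the rungs of a thick spine descend as a ladder requires. Their thin positions are comparable, and so lie on one spine.

We show that this thin spine determines the thick one. Take an inner arc $e$ with $e'$ as in (∗), and let $x$ be the top of its thick spine. The cluster $F_{c'}$ meets $F_x$ and omits $e$, so $F_{c'}\subseteq F_x$. Thus $F_x$ contains the arcs at the lowest used position of the thin spine, and only one top $x$ can have this property.

The inner arcs therefore lie in ladders that share no spine. The corresponding elements are laminar because $F$ is. They form a compatible set in the ladder instance, whose weight is at least the gain of the inner arcs. ∎

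We can now restate and prove our main result.

**Theorem 3.2:** *A deterministic algorithm, polynomial in both $n$ and $k$, finds a friendly move whose gain is within a factor $k^8n^{O(1/\log\log n)}$ of the maximum.*

**Proof:** A one-separator problem has $O(k\log^2n)$ profiles, and their instances have size $O(n^2)$. Apply Theorem 3.3 to each instance and keep the best result, which is friendly by Lemma 5.2. By Lemmas 5.4 and 5.5, the ratio is $O(k^7\log^2n)\cdot n^{O(1/\log\log n)}$. Lemma 5.1 costs a further $O(k\log^2n)$, and the logarithms are absorbed in the exponent. ∎

The gluing arguments are constructive. The algorithm therefore also supplies a triangulation of width at most $k+1$ for the next iteration.

## 6. A Matching Lower Bound

We follow the star-forest reduction and product construction used for tree comparison by Hein et al. (1996) and Guillemot et al. (2009). We take a larger power and realize the result as a learning problem.

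**Proof of Theorem 3.4:** *A constant gap.* The independence number $\alpha$ of a cubic graph on $n_0$ vertices is NP-hard to estimate within some constant factor greater than one (Alimonti and Kann, 2000). Take the vertex-edge incidence graph of such a graph. Add a hub adjacent to all vertex nodes, and a pendant neighbor of the hub.

The result is bipartite, with $5n_0/2+2$ nodes and domination number $1+n_0-\alpha$. The largest star forest of a graph has as many edges as the number of nodes minus the domination number. Here that is $\mathrm{opt}=3n_0/2+1+\alpha$. Since $\alpha\ge n_0/4$, estimating $\mathrm{opt}$ within some factor $1+\delta$ is NP-hard.

Form a two-tree instance $I$ with one tree for each side of the bipartition. The children of the root are the nodes of that side, and each has one leaf per incident edge. The elements are the $N$ edges. A set of elements is laminar exactly when it is a star forest.

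*Amplification.* Let $I^1=I$. Obtain $I^r$ from $I$ by replacing the two leaves of each element with the two trees of a fresh copy of $I^{r-1}$. A set is laminar exactly when its part in each copy is laminar and the copies it meets form a laminar set of $I$. So $I^r$ has optimum $\mathrm{opt}^r$ and size $n=\Theta(N^r)$.

Given $\varepsilon>0$, take $r=\lceil N^\varepsilon\rceil$. For large $N$ we have $n^{c/\log\log n}\le2^{2cr/\varepsilon}$. Suppose an algorithm achieves this ratio, up to a constant factor, for a $c$ with $2^{2c/\varepsilon}<1+\delta$. Taking $r$-th roots then estimates $\mathrm{opt}$ within $1+\delta$ in time $2^{O(N^\varepsilon\log N)}$. If such algorithms exist for all $c>0$, we obtain the stated inclusion. This proves part 1.

*Friendly moves.* Direct both trees of $I^r$ away from their roots, and add an arc from the root of $A$ to the root of $B$. Let this be $G$, with skeleton $H$, and order $A$ before $B$. Each element is a unit-gain candidate directed from $A$ to $B$.

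The graph $H+F$ contains the display graph. It is also obtained from the display graph by contracting each used leaf of $B$ into its parent, and then restoring that leaf as a simplicial vertex of degree two. By Lemma 2.3, $F$ is friendly exactly when it is laminar.

For larger $k$, add $k-1$ vertices that are isolated in $G$ and universal in $H$. This raises every treewidth by $k-1$ and proves part 2.

*Likelihood gains.* Let $\theta_{ij}$ be $2$ on edges of the tree $H$, $1$ on elements, and $0$ otherwise. Put $M=\sum_{i<j}\theta_{ij}\ge n$. Take a list of $O(n)$ vectors in $\{\pm1\}^n$ whose coordinates are uniform and three-wise independent, such as that given by the affine functions over $\mathbb F_2$.

For each pair $i<j$, put $\theta_{ij}$ copies of this list in the data, with $x_j$ overwritten by $x_i$. The empirical distribution of any three variables is
$$\frac18\Big(1+\frac1M\sum\theta_{ij}x_ix_j\Big),$$
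where the sum is over their three pairs. Mutual information increases with $\theta_{ij}$, so $H$ is the unique Chow-Liu tree.

If $t$ has parent $p$, the gain per sample of $s\to t$ is the conditional mutual information of $X_s$ and $X_t$ given $X_p$. For nearly uniform bits, mutual information is within constant factors of the squared covariance. The gain is therefore
$$\Theta\Big(\big(\theta_{st}/M-\theta_{sp}\theta_{tp}/M^2\big)^2\Big).$$
This is $\Theta(M^{-2})$ for elements and $O(M^{-4})$ for all other candidates. The latter contribute $O(M^{-3})$ to any move. A $\rho$-approximate move thus estimates $\mathrm{opt}^r$ within $O(\rho)$, which proves part 3. ∎

## 7. Discussion and Future Work

We have determined, up to the constant in the exponent, how well the best treewidth-friendly move can be approximated in polynomial time. The algorithm competes with all friendly moves and, like the chain search of Elidan and Gould (2008), is polynomial in the width.

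Several related works address different objectives. Karger and Srebro (2001) approximate the gain over the empty model and need not retain any given edge. Ding et al. (2018) find optimal $k$-trees containing a prescribed Hamiltonian path, in time polynomial for fixed $k$. For two trees of bounded degree, the maximum compatible tree can be found exactly (Ganapathysaravanabavan and Warnow, 2001). Our Table procedure builds on that kind of dynamic programming over sets of children.

The auction also draws on known ideas. Querying bidders in turn at current prices follows Dobzinski et al. (2010). Accepting an offer only when it doubles what it displaces follows Feigenbaum et al. (2005), and doubling the external prices is the cost scaling of Nikolakaki et al. (2021). The treatment of repeated heads in Lemma 5.1 is the locally greedy argument of Fisher et al. (1978).

Our results have limits. The guarantee concerns a single move, relative to a given $k$-tree and topological ordering. It does not compare the final network with the best network of its width. The constants are large, and we make no claim about practical performance.

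It would be interesting to know whether the factor $k^8$ can be removed, and whether the same threshold holds for moves that raise the width by two. Another question is whether a few extra units of width allow a much better approximation of the best friendly move.
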